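# On Transpositions and Sublinear Monte-Carlo Planning for MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

When an MDP is known only through a simulator, the available worst-case guarantees for online planning are either exponential in the horizon or at least linear in the number of states. We show that both costs can be avoided by counting transpositions, that is, occasions on which two simulated actions produce the same state. Consider MDPs with horizon $H$, $K$ actions, at most $B$ outcomes per action, and one-step overlap coefficient $W$. We (i) introduce CoPlan, an algorithm that finds an $\varepsilon$-optimal action with $B^{3/4}\,\mathrm{poly}(W,K,H,1/\varepsilon)$ simulator calls, whatever the number of states, (ii) lower the exponent of $B$ to $2/3$ for low-rank MDPs and to $1/2$ for MDPs with nearly flat outcome distributions, and (iii) prove that the last two exponents are optimal. No features, heuristics, function classes, or transition probabilities are given to the planner.

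## Introduction

An online planner for an MDP has to choose just one action, the one to be executed in the current state. The hope behind Monte-Carlo tree search (MCTS) is that this is much cheaper than solving the MDP. The formal guarantees support this hope only for short horizons. For their algorithm MaxBRUE, Feldman and Domshlak (2014) give an exponentially decreasing bound on simple regret, but it becomes meaningful only after more than $(BK)^H$ rollouts. Sparse sampling removes $B$ but remains exponential in $H$ (Kearns, Mansour, and Ng 2002). Dynamic programming is polynomial in $H$, but it pays for every state.

Feldman and Domshlak also observe that the search space is usually a DAG, in which a node can collect more samples than any of its parents. Their analysis gains nothing from this surplus, and their MaxBRUE+ cuts off the rollouts that create it. This raises the question of what the merging of paths is worth. Its usual benefit is that the value of a node is computed once and reused. That helps only when a sampled outcome is likely to have been evaluated already, and for an action with $B$ equally likely outcomes this takes order $B$ samples.

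We show that merging can be exploited much earlier. By the birthday paradox, two actions start to share sampled outcomes when almost all of their outcomes are still unseen. The number of shared outcomes indicates how much the value of one action says about the value of the other, even if no shared outcome is ever evaluated. Starting from this observation, we:

- Develop a backup that competes with *all* bounded value functions, using a number of samples sublinear in $B$;
- Derive from it an exploration control that, starting from the current state, covers the state distribution of every policy;
- Combine the two into CoPlan, whose cost is sublinear in $B$, polynomial in the horizon and the overlap coefficient, and independent of the number of states;
- Prove lower bounds that match its exponent of $B$ on low-rank MDPs and on flat MDPs.

In particular, when $B$ is large relative to the other parameters, a near-optimal action can be found with fewer samples than a single exact Bellman backup has terms.

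## Background

For a measure $\xi$ and a function $v$ on the same finite set, $\xi v$ stands for $\sum_y \xi(y)v(y)$. The operation $\mathrm{clip}$ truncates a number to $[0,1]$. The *excess* of a distribution $p$ over a nonnegative measure $\xi$ is

$$\mathrm{ex}(p,\xi)=\sum_y\big(p(y)-\xi(y)\big)^+=\max_{0\le v\le 1}\,(pv-\xi v). \tag{1}$$

It is at most $1$ and convex in $p$.

**Markov Decision Processes.** We consider MDPs with initial state $s_0$, horizon $H$, $K$ actions at every state, and rewards in $[0,1]$. The set of nodes reachable in exactly $t$ steps is $S_t$, and $X_t$ is the set of *pairs* $x=(s,a)$ with $s\in S_t$. A pair $x\in X_t$ has mean reward $r(x)$ and an outcome distribution $P_x$ on $S_{t+1}$, supported on at most $B$ nodes. Optimal values are denoted by $V$ and $Q$, and $d_t^\pi$ is the distribution of the depth-$t$ node under a deterministic policy $\pi$. The simple regret of an action $a$ is $V(s_0)-Q(s_0,a)$.

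A *call* to the simulator applies an action at $s_0$, or at a node returned by an earlier call, and returns an independent outcome and its reward. Nodes are opaque names that can be stored and compared for equality. By BATCH$(x,k)$ we denote the empirical distribution of $k$ fresh outcomes of $x$.

**Overlap.** For $y\in S_{t+1}$, let $\omega(y)=\max_{x\in X_t}P_x(y)$. The *overlap coefficient* of the MDP is

$$\max_{t<H}\ \sum_{y\in S_{t+1}}\omega(y).$$

In reinforcement learning it is known as pushforward coverability (Xie and Jiang 2021; Mhammedi, Foster, and Rakhlin 2024). It is exponential in $H$ for a branching tree, and it is small when paths merge heavily, however many nodes there are. For $W\ge1$ we consider three classes.

- **General:** the overlap coefficient is at most $W$.
- **Low-rank:** at each depth, the matrix with rows $P_x$, $x\in X_t$, has rank at most $W$.
- **Flat:** the overlap coefficient is at most $W$, and all transition probabilities are at most $W/B$.

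The planner is told the class and the bounds $W$ and $B$.

Every finite set of vectors contains a basis of its span of maximal volume. By Cramer's rule, each vector of the set is a combination of this basis with coefficients in $[-1,1]$ (Awerbuch and Kleinberg 2008). In a low-rank MDP, $\omega$ is thus bounded by a sum of at most $W$ rows. The general class therefore contains the other two.

**Planning with a Simulator.** Refinements of sparse sampling adapt to value gaps but remain exponential in the horizon in the worst case (Grill, Valko, and Munos 2016; Jonsson et al. 2020). Graph search shares estimates among paths to the same state (Leurent and Maillard 2020; Tran et al. 2026). Bounds for tabular planning are linear in the number of states (Azar, Munos, and Kappen 2013), also under low-rank assumptions (Sam, Chen, and Yu 2023).

Bounds that avoid both costs rely on extra information. Rust (1997) and Belomestny, Schoenmakers, and Zorina (2025) evaluate transition densities. Agarwal et al. (2020) are given a small class of candidate low-rank models. Closest to our setting, Mhammedi, Foster, and Rakhlin (2024) use the same simulator access and the same coefficient $W$, together with a class $\mathcal V$ containing the relevant value functions. Their bounds grow with $\log|\mathcal V|$, which in the absence of prior knowledge is at least linear in the number of states. We know of no earlier bound, for any of our three classes, that is polynomial in $H$ and sublinear in $B$. A recent preprint (arXiv:2612.32437) also asks when noise makes planning easier, but we have not been able to compare its results with ours.

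**Collisions in Distribution Testing.** Deciding whether two distributions on $B$ points are equal or far apart takes $\Theta(B^{2/3})$ samples (Batu et al. 2013; Valiant 2011; Chan et al. 2014). Aliakbarpour, Kumar, and Rubinfeld (2019) extend this to testing whether a distribution is a mixture of others. From Diakonikolas and Kane (2016) we borrow the device of damping frequent points by their counts in a pilot sample. *Estimating* the distance between two distributions is much harder, taking order $B/\log B$ samples (Valiant and Valiant 2011). A planner with our budget therefore cannot measure which actions have similar outcomes, and both its backups and its exploration must do without such measurements.

## From Transpositions to Backups

Table 1 summarizes our results.

| Class | CoPlan | Lower bound |
|---|---|---|
| General | $B^{3/4}$ | $B^{2/3}/\log B$ |
| Low-rank | $B^{2/3}$ | $B^{2/3}/\log B$ |
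| Flat | $B^{1/2}$ | $(B/\log B)^{1/2}$ |

Table 1: Simulator calls needed for online planning. The upper bounds omit a factor $\mathrm{poly}(W,K,H,1/\varepsilon)$. The lower bounds omit constants and hold for $W=K=2$, $H=\lceil\log_2B\rceil$, and constant $\varepsilon$.

**Theorem 1** *Let $\theta$ be $3/4$, $2/3$, and $1/2$ for the general, low-rank, and flat class, respectively. For every MDP of the class and every $\varepsilon\in(0,1]$,* CoPlan *makes at most $B^{\theta}\,\mathrm{poly}(W,K,H,1/\varepsilon)$ calls. With probability at least $4/5$, it returns estimates satisfying $|\widehat Q(s_0,a)-Q(s_0,a)|\le\varepsilon$ for all actions $a$.*

The proof occupies this section and the next. Its core is a procedure that learns to predict $P_xv$ from samples of $P_x$, without evaluating $v$ on those samples.

An *example* at depth $t$ is a pair $x\in X_t$ together with a convex, 1-Lipschitz loss $\ell:\mathbb R\to\mathbb R$ with $|\ell(0)|\le1$. A *predictor* $f$ is a randomized procedure that may call the simulator and that maps a pair to a real number.

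**Lemma 1** *Fix $\delta\in(0,1]$ and a distribution of examples at depth $t$, from which the pair alone can be drawn with at most two calls. There is a procedure* LEARN*, with the costs in Table 2, whose output $f$ satisfies*

$$\mathbb E\,\ell(f(x))\le \mathbb E\,\ell(P_xv)+\delta\qquad\text{for every } v:S_{t+1}\to[0,1].$$

*The expectation is over the run of* LEARN*, a fresh example, and the randomness of $f$.*

| Class | Examples | Calls per prediction | Other calls in training |
|---|---|---|---|
| General | $B^{1/4}$ | $B^{1/2}$ | $B^{3/4}$ |
| Low-rank | $1$ | $B^{2/3}$ | $B^{2/3}$ |
| Flat | $1$ | $B^{1/2}$ | $B^{1/2}$ |

Table 2: Costs of LEARN, each up to a factor $\mathrm{poly}(W,1/\delta)$

Figure 1 depicts LEARN for the general class. Each of its predictions is a weighted count of the transpositions between a fresh batch and the stored batches. The table $u_i$ is zero on all unsampled nodes, so it need not resemble any value function. The proof shows that its averages under $P_x$ nevertheless track those of a gradient descent that knows the transition probabilities.

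> **procedure** LEARN
> &emsp;draw $n$ pairs and one outcome of each &emsp;*// pilot sample*
> &emsp;$w(y)\leftarrow n/(1+c(y))$, where $c(y)$ is the number of pilot outcomes equal to $y$
> &emsp;$u_1\leftarrow 0$
> &emsp;**for** $i\leftarrow1,\dots,m$ **do**
> &emsp;&emsp;draw an example $(x_i,\ell_i)$
> &emsp;&emsp;$P_i'\leftarrow$ BATCH$(x_i,k)$; &ensp;$\widehat z_i\leftarrow P_i'u_i$
> &emsp;&emsp;$g_i\leftarrow$ a subgradient of $\ell_i$ at $\widehat z_i$
> &emsp;&emsp;$P_i''\leftarrow$ BATCH$(x_i,k)$
> &emsp;&emsp;$u_{i+1}(y)\leftarrow u_i(y)-\eta\, g_i\,w(y)P_i''(y)$
> &emsp;draw $I$ uniformly from $\{1,\dots,m\}$
> &emsp;**return** the predictor $f:x\mapsto$ BATCH$(x,k)\,u_I$

Figure 1: Learning from transpositions. Only the nonzero entries of $c$ and $u_i$ are stored.

Drawing separate batches for the prediction and the update is familiar from learning with noisy attributes (Cesa-Bianchi, Shalev-Shwartz, and Shamir 2011). However, the usual analysis, which charges for the squared norm of the sampled gradient, gives a cost linear in $B$ here.

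**Proof of Lemma 1:** It suffices to obtain the bound with $5\delta$ in place of $\delta$.

*General class.* Set

$$n=\lceil B^{3/4}\rceil,\quad D=1+\frac{WB}{\delta n},\quad \eta=\frac{\delta}{W},\quad m=\Big\lceil\frac{DW}{\delta^2}\Big\rceil,\quad k=\big\lceil\max\{2m^2,\sqrt{mn}\}\big\rceil .$$

LEARN uses $m$ examples and at most $3n+2mk$ other calls, and a prediction takes $k$ calls. This agrees with Table 2.

Let $Y=\{y:\omega(y)>\delta/B\}$. Then $|Y|\le WB/\delta$, and every $P_x$ gives mass at most $\delta$ to the complement of $Y$. At a cost of $\delta$ in loss, we may thus assume that $v$ vanishes outside $Y$. For the norm $\|u\|^2=\sum_yu(y)^2/w(y)$, this gives

$$\|v\|^2\le\sum_{y\in Y}\frac{1+c(y)}{n}\le D. \tag{2}$$

A binomial variable $c$ with parameters $n$ and $p>0$ satisfies $\mathbb E\frac1{1+c}\le\frac1{(n+1)p}$ and $\mathbb E\frac1{(1+c)(2+c)}\le\frac1{(n+1)(n+2)p^2}$. Hence

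$$\mathbb E\,\frac{n}{1+c}\le\frac1p,\qquad \mathbb E\Big(\frac n{1+c}\Big)^2\le\frac2{p^2}. \tag{3}$$

The pilot count $c(y)$ is binomial with $p=\bar p(y):=\mathbb E\,P_x(y)$. Moreover, $\mathbb E\,P_x(y)^2\le\omega(y)\bar p(y)$ and $w^2\le nw$. For pairs $x,x'$ drawn independently of each other and of the pilot sample, Eq. 3 therefore yields

$$\mathbb E\sum_y wP_x^2\le W,\qquad \mathbb E\sum_y w^2P_x^2P_{x'}\le 2W,\qquad \mathbb E\sum_y w^2P_xP_{x'}\le n, \tag{4}$$

where the argument $y$ is suppressed.

Write $P_i=P_{x_i}$. For the analysis only, define

$$\bar u_i(y)=-\eta\sum_{j<i}g_j\,w(y)P_j(y),\qquad z_i=P_i\bar u_i,$$

using the same $g_j\in[-1,1]$ as the algorithm. As in the analysis of online gradient descent (Zinkevich 2003),

$$\|\bar u_{i+1}-v\|^2\le\|\bar u_i-v\|^2-2\eta\, g_i(z_i-P_iv)+\eta^2\sum_ywP_i^2 .$$

Summing over $i$ and using Eqs. 2 and 4, we get

$$\frac1m\sum_{i=1}^m\mathbb E\,g_i(z_i-P_iv)\le\frac{D}{2\eta m}+\frac{\eta W}{2}\le\delta. \tag{5}$$

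We next compare $z_i$ with the actual prediction $\widehat z_i$. With $\xi_i=u_i-\bar u_i$,

$$\widehat z_i-z_i=(P_i'-P_i)\bar u_i+(P_i'-P_i)\xi_i+P_i\xi_i .$$

Condition on $w$ and on all the examples. Since $P_j''$ is drawn after $g_j$ is fixed, $\xi_i$ is a sum of martingale differences. So, for every function $\varphi$ determined by the conditioning,

$$\mathbb E\Big[\Big(\sum_y\varphi\,\xi_i\Big)^2\ \Big|\ w,\text{ examples}\Big]\le\frac{\eta^2}{k}\sum_{j<i}\sum_yP_j\,w^2\varphi^2. \tag{6}$$

Also, given everything that precedes the batch $P_i'$, the second moment of $(P_i'-P_i)u$ is at most $\frac1k\sum_yP_iu^2$, both for $u=\bar u_i$ and for $u=\xi_i$.

For the first term we use $\bar u_i^2\le\eta^2m\sum_{j<i}w^2P_j^2$. For the second we use Eq. 6 with indicators of single nodes, and for the third we use Eq. 6 with $\varphi=P_i$. Together with Eq. 4, these give

$$\mathbb E\big((P_i'-P_i)\bar u_i\big)^2\le\frac{2W\eta^2m^2}{k},\qquad
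\mathbb E\big((P_i'-P_i)\xi_i\big)^2\le\frac{\eta^2mn}{k^2},\qquad
\mathbb E(P_i\xi_i)^2\le\frac{2W\eta^2m}{k}.$$

By the choice of $k$, each bound is at most $\delta^2$. Thus $\mathbb E|\widehat z_i-z_i|\le3\delta$.

By convexity,

$$\ell_i(\widehat z_i)-\ell_i(P_iv)\le g_i(\widehat z_i-P_iv)\le g_i(z_i-P_iv)+|\widehat z_i-z_i| .$$

The $i$-th example and the batch $P_i'$ are independent of $u_i$, so the expected loss of $f$ equals $\frac1m\sum_i\mathbb E\,\ell_i(\widehat z_i)$. Adding the truncation error $\delta$, the bound of Eq. 5, and the prediction error $3\delta$ gives $5\delta$.

*Flat class.* Skip the pilot sample, set $w\equiv n:=B/W$, and define $D,\eta,m,k$ by the same formulas. Eq. 2 holds because $\|v\|^2\le|Y|/n$, and Eq. 4 holds because $wP_x\le1$. The rest of the argument is unchanged. Now $m=\mathrm{poly}(W,1/\delta)$ and $k=B^{1/2}\,\mathrm{poly}(W,1/\delta)$.

*Low-rank class.* Here we use transpositions to construct features. Draw $m=\lceil4W^3/\delta^2\rceil$ pairs $x_1,\dots,x_m$ once and for all, and set

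$$n=\lceil B^{2/3}\rceil,\qquad D=(m+1)\Big(1+\frac Bn\Big),\qquad k=\max\Big\{n,\Big\lceil\frac{80D^2W^2(m+1)^2}{\delta^4}\Big\rceil\Big\}.$$

The features of a pair $x_0$ are computed as follows, with $P_i=P_{x_i}$ for $0\le i\le m$. Draw $n$ outcomes of each $x_i$, let $c(y)$ be the total count of $y$, and put $w=n/(1+c)$. Draw two further batches $P_i',P_i''$ of size $k$ for each $x_i$. Estimate the matrix $\Gamma_{ij}=\sum_ywP_iP_j$ by $\widehat\Gamma_{ij}=\sum_ywP_i'P_j''$. The function

$$F(\alpha)=\sum_yw\Big(P_0-\sum_{i=1}^m\alpha_iP_i\Big)^2$$

is the quadratic form of $\Gamma$ at $(1,-\alpha)$. Let $\widehat F$ be the corresponding form of $\widehat\Gamma$. The feature vector $\widehat\alpha(x_0)$ is a minimizer of $\widehat F$ on the ball $\|\alpha\|_2^2\le W$. Computing it takes $(m+1)(n+2k)=B^{2/3}\,\mathrm{poly}(W,1/\delta)$ calls.

We claim that, for a freshly drawn $x_0$,

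$$\mathbb E\,\Big\|P_0-\sum_i\widehat\alpha_iP_i\Big\|_1\le2\delta. \tag{7}$$

Fix $x_0,\dots,x_m$. Given $w$, the estimate $\widehat\Gamma_{ij}$ is unbiased, with variance at most

$$\frac1k\sum_yw^2P_i^2P_j+\frac1k\sum_yw^2P_iP_j^2+\frac1{k^2}\sum_yw^2P_iP_j .$$

The count $c(y)$ is at least the contribution of any one $x_i$, so the bounds of Eq. 3 hold with $p=P_i(y)$ for every $i$. The expected variance is therefore at most $4/k+n/k^2\le5/k$. In Frobenius norm, $\mathbb E\|\widehat\Gamma-\Gamma\|_{\mathrm F}\le(m+1)\sqrt{5/k}$.

On the ball we have $|\widehat F-F|\le2W\|\widehat\Gamma-\Gamma\|_{\mathrm F}$. If $F$ has a zero in the ball, then $F(\widehat\alpha)\le4W\|\widehat\Gamma-\Gamma\|_{\mathrm F}$. The sum of $1/w$ over the union of the $m+1$ supports is at most $D$. By Cauchy–Schwarz, the norm in Eq. 7 is at most $\sqrt{DF(\widehat\alpha)}$. In this case its expectation is at most $\delta$, by Jensen's inequality and the choice of $k$.

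To bound the other case, choose uniformly at random a set of indices that gives a basis of maximal volume for $P_0,\dots,P_m$. By exchangeability, it contains the index $0$ with probability at most $W/(m+1)$. When it does not, $F$ has a zero in the ball. The norm in Eq. 7 never exceeds $1+\sqrt{mW}$, so the other case contributes at most $W(1+\sqrt{mW})/(m+1)\le\delta$. This proves Eq. 7.

Let $\vartheta_i=P_iv$ for $1\le i\le m$. Then $\|\vartheta\|_2^2\le m$, and $\mathbb E|\langle\widehat\alpha(x),\vartheta\rangle-P_xv|\le2\delta$. Run Euclidean stochastic gradient descent over linear functions of $\widehat\alpha(x)$, starting from zero, with step $\delta/W$ and $\lceil mW/\delta^2\rceil$ examples. Return a uniformly chosen iterate. Conditionally on $x_1,\dots,x_m$, the computation behind Eq. 5 shows that its expected loss exceeds that of $\vartheta$ by at most $\delta$. The total error is at most $3\delta$. ∎

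## CoPlan: Controlled Exploration

Lemma 1 provides accuracy only on the distribution used for training. We thus need distributions $\mu_t$ that cover what an optimal policy would visit. Uniform rollouts do not suffice: even for $W=2$, they may reach the relevant nodes with exponentially small probability.

CoPlan separates the selection of nodes from their evaluation, in the spirit of Feldman and Domshlak's separation of concerns. A forward phase, which ignores rewards, constructs $\mu_0,\dots,\mu_{H-1}$. A backward phase then estimates values.

The forward phase keeps a short list of *anchor* pairs at each depth, similar in purpose to the core sets of Mhammedi, Foster, and Rakhlin (2024). A candidate should join the list if its outcomes are not covered by those of the anchors. Rather than estimate this excess, we estimate a quantity that lies between the excess after one step and the excess after two steps. For a measure $\xi$ on nodes, let $\xi U=\sum_s\xi(s)\frac1K\sum_aP_{(s,a)}$ be its image under a uniformly random action.

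**Lemma 2** *Let $x_0,x_1,\dots,x_j\in X_t$ be pairs available to the planner, where $t\le H-2$. Let $\sigma=\sum_{i=1}^jP_{x_i}$ and $\gamma\in(0,1]$. With $B^\theta\,\mathrm{poly}(W,j,1/\gamma)$ calls, one can draw a random variable $Z\in[-j,1]$ such that*

$$\mathrm{ex}(P_{x_0}U,\sigma U)-\gamma\ \le\ \mathbb EZ\ \le\ \mathrm{ex}(P_{x_0},\sigma).$$

**Proof:** Generate examples at depth $t+1$ as follows. Choose $i\in\{0,\dots,j\}$ uniformly, draw $y\sim P_{x_i}$ and a uniform action $a$, and take the pair $(y,a)$. The loss is $\ell(z)=-\min\{z,1\}$ if $i=0$, and $\ell(z)=|z|$ otherwise. Both losses are convex and 1-Lipschitz. For $0\le v\le1$,

$$-(j+1)\,\mathbb E\,\ell(P_{(y,a)}v)=(P_{x_0}U)v-(\sigma U)v .$$

By Eq. 1, the maximum of this expression over $v$ is $\mathrm{ex}(P_{x_0}U,\sigma U)$.

Run LEARN with $\delta=\gamma/(j+1)$. Then draw fresh $y_i\sim P_{x_i}$ and uniform actions $a_i$, and put

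$$Z=\mathrm{clip}\,f(y_0,a_0)-\sum_{i=1}^j\mathrm{clip}\,f(y_i,a_i).$$

Since $\min\{z,1\}\le\mathrm{clip}\,z\le|z|$, we have $\mathbb EZ\ge-(j+1)\,\mathbb E\,\ell(f(y,a))$. Lemma 1 now gives the first inequality.

For the second, let $\bar f(y)\in[0,1]$ be the mean of $\mathrm{clip}\,f(y,a)$ over the training, the prediction, and a uniform $a$. Then $\mathbb EZ=P_{x_0}\bar f-\sigma\bar f$, and Eq. 1 applies. ∎

CoPlan is depicted in Figure 2. It divides all rewards by $H$, so that values lie in $[0,1]$, and it uses the parameters

$$\gamma=\frac{\varepsilon}{60KH^3},\quad J=\Big\lceil\frac W\gamma\Big\rceil,\quad C=KJ,\quad L=\Big\lceil\frac{CK}{\gamma}\ln(20HJ)\Big\rceil,\quad \delta=\frac{\varepsilon}{80CKH^2},\quad M=\lceil\delta^{-2}\rceil .$$

We write $\rho_t$ for the distribution of a node drawn from $\mu_t$ and paired with a uniform action. A draw from $\rho_t$ takes at most two calls.

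To *test* a candidate $x_0$ against anchors $x_1,\dots,x_j$, we average $\lceil(J+1)^2\gamma^{-2}\ln(40HJL)\rceil$ independent copies of $Z$, each with its own run of LEARN. The candidate is accepted if the average is at least $2\gamma$.

> **procedure** EXPLORE
> &emsp;$\mu_0\leftarrow$ point mass at $s_0$; &ensp;$\mu_1\leftarrow\mu_0U$
> &emsp;**for** $t\leftarrow0,\dots,H-3$ **do**
> &emsp;&emsp;$\mathcal A\leftarrow$ a list of one pair drawn from $\rho_t$
> &emsp;&emsp;**repeat** &emsp;*// one round*
> &emsp;&emsp;&emsp;draw $L$ candidates from $\rho_t$ and test each against $\mathcal A$
> &emsp;&emsp;&emsp;append the first accepted candidate, if any, to $\mathcal A$
> &emsp;&emsp;&emsp;**if** $|\mathcal A|>J$ **then** abort
> &emsp;&emsp;**until** no candidate is accepted
> &emsp;&emsp;$\mu_{t+2}\leftarrow\frac1{|\mathcal A|}\sum_{x\in\mathcal A}P_xU$ &emsp;*// represented by $\mathcal A$*
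>
> **procedure** EVALUATE
> &emsp;$\mathsf V_H\leftarrow0$
> &emsp;**for** $t\leftarrow H-1,\dots,0$ **do**
> &emsp;&emsp;$f_t\leftarrow$ LEARN with accuracy $\delta$, pairs $x\sim\rho_t$, and losses $z\mapsto|z-\zeta|$,
> &emsp;&emsp;&emsp;where $\zeta$ is the average of $\mathsf V_{t+1}$ over $M$ fresh outcomes of $x$
> &emsp;&emsp;define $\mathsf Q_t(x)=\mathrm{clip}\big(\widehat r(x)+f_t(x)\big)$, where $\widehat r(x)$ averages $M$ fresh rewards
> &emsp;&emsp;define $\mathsf V_t(s)=\max_a\mathsf Q_t(s,a)$
> &emsp;**return** $H\cdot\mathsf Q_0(s_0,a)$ for every action $a$

Figure 2: CoPlan runs EXPLORE and then EVALUATE. The procedures $\mathsf Q_t$ and $\mathsf V_t$ use fresh randomness on every invocation.

**Lemma 3** *With probability at least $9/10$,* EXPLORE *does not abort, and $\mathrm{ex}(d_t^\pi,C\mu_t)\le3KH\gamma$ holds for all policies $\pi$ and all $t<H$.*

**Proof:** There are at most $HJ$ rounds and $HJL$ tests. By Hoeffding's inequality, with probability at least $19/20$, every test average is within $\gamma$ of its mean.

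For the current list, put $\sigma=\sum_{x\in\mathcal A}P_x$, and call a pair $x$ *uncovered* if $\mathrm{ex}(P_xU,\sigma U)\ge4\gamma$. By the choice of $L$, with probability at least $19/20$, every round in which the uncovered pairs have $\rho_t$-mass above $\gamma/(CK)$ draws one of them. Assume that both events hold.

By Lemma 2, an accepted candidate $x$ has $\mathrm{ex}(P_x,\sigma)\ge\gamma$. Consider the potential

$$\sum_y\min\{\sigma(y),\omega(y)\}\le W .$$

Wherever $P_x(y)>\sigma(y)$, appending $x$ raises the term of $y$ from $\sigma(y)$ to at least $P_x(y)$, and no term decreases. So each anchor, including the first, adds at least $\gamma$ to the potential. Hence $|\mathcal A|\le W/\gamma\le J$, and there is no abort.

Again by Lemma 2, every uncovered candidate is accepted. For the final list at depth $t$, the uncovered pairs thus have $\rho_t$-mass at most $\gamma/(CK)$.

Fix $\pi$ and let $e_t=\mathrm{ex}(d_t^\pi,C\mu_t)$. We have $e_0=e_1=0$, because $d_0^\pi=\mu_0$ and $d_1^\pi\le K\mu_1$. The nodes at which $\pi$ selects an uncovered pair have $\mu_t$-mass at most $\gamma/C$. By Eq. 1, their $d_t^\pi$-mass is at most $e_t+\gamma$.

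If $\pi$ selects any other pair $x$, let $q$ be the distribution of the node two steps later. Then $q\le KP_xU$, while $K\sigma U\le C\mu_{t+2}$. Hence

$$\mathrm{ex}(q,C\mu_{t+2})\le K\,\mathrm{ex}(P_xU,\sigma U)\le4K\gamma .$$

Convexity of the excess gives $e_{t+2}\le e_t+\gamma+4K\gamma\le e_t+5K\gamma$, and the lemma follows. ∎

**Proof of Theorem 1:** We first count calls. EXPLORE draws $\mathrm{poly}(W,K,H,1/\varepsilon)$ copies of $Z$, each at the cost stated in Lemma 2. In EVALUATE, an invocation of $\mathsf V_t$ makes $K$ predictions and samples $KM$ rewards, and *it does not invoke $\mathsf V_{t+1}$*. Costs therefore add over the depths rather than multiply. Up to a polynomial factor, the cost at one depth is the product of the first two entries in the relevant row of Table 2, plus the third. In each class this is $O(B^\theta)$.

For accuracy, condition on the outcome of EXPLORE and assume the event of Lemma 3. Errors propagate as in fitted value iteration (Munos and Szepesvári 2008). Let $\mathbb E'$ denote expectation over an invocation, with all training held fixed. Put $v_t(s)=\mathbb E'\,\mathsf V_t(s)\in[0,1]$.

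A label $\zeta$ at depth $t$ satisfies $\mathbb E|\zeta-P_xv_{t+1}|\le\delta$. Apply Lemma 1 with $v=v_{t+1}$, conditionally on the training at greater depths. For $x\sim\rho_t$, this gives $\mathbb E|f_t(x)-\zeta|\le2\delta$, and so $\mathbb E|f_t(x)-P_xv_{t+1}|\le3\delta$. Define the residual

$$b_t(s)=\mathbb E'\min\Big\{1,\ \sum_a\big|\widehat r(s,a)+f_t(s,a)-r(s,a)-P_{(s,a)}v_{t+1}\big|\Big\}.$$

The reward estimates have mean absolute error at most $\delta$, so $\mathbb E\,\mu_tb_t\le4K\delta$.

Let $E_t(s)=\mathbb E'\max_a|\mathsf Q_t(s,a)-Q(s,a)|$ and $E_H=0$. Then $|v_t-V|\le E_t$. Since $Q$ lies in $[0,1]$, clipping does not increase the error, and it keeps the error at most $1$. Therefore

$$E_t(s)\le b_t(s)+\max_aP_{(s,a)}E_{t+1}.$$

Let $\pi$ select the maximizing actions. Unrolling this inequality, and applying Eq. 1 and Lemma 3, gives

$$E_0(s_0)\le\sum_{t<H}d_t^\pi b_t\le3KH^2\gamma+C\sum_{t<H}\mu_tb_t .$$

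The policy $\pi$ depends on the training, which is harmless because Lemma 3 covers all policies at once. The right-hand side has expectation at most

$$3KH^2\gamma+4CKH\delta=\frac{\varepsilon}{10H}.$$

By Markov's inequality, with conditional probability at least $9/10$, all the returned estimates are within $\varepsilon$ on the original scale. Overall, CoPlan succeeds with probability at least $0.81$. ∎

Standard repetition turns Theorem 1 into an anytime guarantee of the form given for MaxBRUE.

**Corollary 1** *Suppose that the optimal action at $s_0$ is unique, and let $\Delta$ be the smaller of $1$ and the simple regret of the second-best action. There is an anytime algorithm, not given $\Delta$, whose error probability after $n$ calls is at most $\alpha e^{-\beta n}$, where $\alpha=O(\log(2/\Delta))$ and $1/\beta=B^\theta\,\mathrm{poly}(W,K,H,1/\Delta)$. Its expected simple regret is at most $H\alpha e^{-\beta n}$.*

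**Proof:** Let the integer $T_j$, nondecreasing in $j$, be the call bound of Theorem 1 for accuracy $2^{-j}$. Level $j\ge1$ performs independent runs at this accuracy, each padded to $T_j$ calls, and keeps the median estimate of each action. It receives the calls whose serial number is an odd multiple of $2^{j-1}$. Recommend the leading action of the first level $j$ at which the lead exceeds $2\cdot2^{-j}$, or any action if there is no such level.

Let $j^*$ be the least $j$ with $4\cdot2^{-j}<\Delta$. The recommendation is optimal if every level $j\le j^*$ has medians accurate to $2^{-j}$. Each of these levels has completed at least $N=\lfloor n/(2^{j^*}T_{j^*})\rfloor$ runs. By Hoeffding's inequality and a union bound, the error probability is at most $j^*e^{-0.18N}$. ∎

## Lower Bounds

Some dependence on $W$ is unavoidable: a deterministic binary tree has $B=1$ and $W=2^H$, and finding its one rewarding leaf takes order $W$ calls. We now show that the exponents $2/3$ and $1/2$ cannot be improved, even at the price of arbitrary polynomial factors in the other parameters.

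**Theorem 2** *Let $B$ be even and sufficiently large, $K=W=2$, and $H=\lceil\log_2B\rceil$. Suppose that, on every MDP of a class, an algorithm makes at most $T$ calls and recommends, with probability at least $2/3$, an action of simple regret at most $1/2$. Then $T>\frac15\sqrt{B/H}$ for the flat class, and $T>B^{2/3}/(100H)$ for the low-rank and general classes.*

The construction places the hard instances of closeness testing (Batu et al. 2013; Valiant 2011; Diakonikolas and Kane 2016) in the layers of a combination lock with rich observations (Krishnamurthy, Agarwal, and Langford 2016).

**Proof:** Let $(p,q,G)$ be a random triple, in which $p$ and $q$ are distributions on the names $\{1,\dots,B\}$ and $G$ is a set of names with $q(G)=0$. Each depth $t=1,\dots,H$ receives an independent copy $(p_t,q_t,G_t)$. The root and the nodes in the sets $G_t$ are called *good*. Every node has an independent, uniformly chosen *secret* action.

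The secret action of a good node at depth $t-1$ has outcome distribution $p_t$. All other pairs at that depth have outcome distribution $q_t$. The only reward is $1$, for entering $G_H$. The MDP has rank at most $2$ at every depth. At the root, the secret action has value $\prod_tp_t(G_t)$, and the other action has value $0$.

We first prove a reduction. Draw a triple, then a list of $T$ samples from $p$ and a list of $T$ samples from $q$. Suppose that the law of these $2T$ names is within total variation distance $\tau$ of an exchangeable law. We claim that

$$\mathbb P\{\text{the secret action is recommended}\}\le\tfrac12+H\tau+T2^{-H}. \tag{8}$$

Implement the simulator by drawing the two lists of each depth in advance. A call is answered with the next unread entry of the appropriate list. Now define an ideal experiment, in which the lists follow the exchangeable law and all rewards are reported as zero. Independently at each depth, couple the ideal lists with the real ones so that they agree with probability at least $1-\tau$. Keep $G_t$ if they agree, and replace it with the empty set otherwise. In both experiments, no entry of a $q$-list is good. If all the lists agree, the two runs coincide until a node of $G_H$ is returned.

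In the ideal experiment, the view of the algorithm is independent of the secret actions. To see this, start at depth $H$, where $G_H$ has no effect on the run, and condition on all randomness outside that depth. Each position read at depth $H$ is then a new position, determined by the entries previously read there. By exchangeability, the answers have the same law as if the concatenated lists were read in order. After this replacement, neither $G_{H-1}$ nor the secrets at depth $H-1$ affect the run. Repeating the argument at depths $H-1,\dots,1$ yields an experiment that never consults a secret and has the same joint law of view and secrets.

In the ideal experiment, the recommendation is therefore the secret action with probability $1/2$. Next, link every returned node to the pair that first produced it. A good node can be produced only by the secret action of a good node. So, if a node of $G_H$ is returned, all $H$ actions on its path of links to the root are secret. There are at most $T$ such paths, and they are determined by the view. This event thus has probability at most $T2^{-H}$, which proves Eq. 8.

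*Flat class.* Let $G$ be a uniformly random set of $B/2$ names. Let $p$ and $q$ be uniform on $G$ and on its complement. The MDP is flat with $W=2$, and the wrong action has simple regret $1$. The $2T$ samples are distinct except with probability at most $2T^2/B$. Given that they are distinct, they form a uniformly random sequence of distinct names, which is exchangeable. For $T\le\frac15\sqrt{B/H}$, the bound in Eq. 8 is at most $0.58+o(1)<2/3$.

*Low-rank class.* It suffices to consider $T=\lfloor B^{2/3}/(100H)\rfloor$. Put $\lambda=2T/B$ and $\phi=\lambda/(10H)$. Independently, each name receives a pair of weights:

- $(1,1)$ with probability $\phi$, in which case the name is called *heavy*;
- $(2\lambda,0)$ with probability $(1-\phi)/2$, in which case it belongs to $G$;
- $(0,2\lambda)$ otherwise.

Let $p$ and $q$ be proportional to the first and the second weights. In the exponentially unlikely event that either total is zero, take $p=q$ uniform and $G=\emptyset$.

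The number of heavy names is binomial with mean $T/(5H)$. The sum of the first weights has mean at least $2T$ and variance $O(T)$. By Chebyshev's inequality, $p(G)\ge1-2/(5H)$ except with probability $O(H/T)$. Thus, with probability $1-o(1)$, the wrong root action has simple regret at least $3/5$.

To bound $\tau$, compare with a null model in which every name that is not heavy has weights $(\lambda,\lambda)$. There $p=q$, so the $2T$ samples are exchangeable. In either model, place in each list an independent Poisson number of copies of each name, with the corresponding weight as its mean, and shuffle the lists. Given the weights and the lengths, the lists consist of independent samples from $p$ and $q$. Each length has mean at least $2T$ and variance $O(T)$, so both lengths are at least $T$ except with probability $O(1/T)$. Up to this error, it suffices to compare the laws of the counts.

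Let $\Lambda$ and $\Lambda_0$ be the laws, in the two models, of the counts $(i,j)$ of a name that is not heavy. They agree on the points with $i+j\le1$. Each gives mass at most $(2\lambda)^l/l!$ to the set $i+j=l$. A heavy name gives every point of that set mass at least $e^{-2}/l!$. For one name, the $\chi^2$-divergence between the models is therefore at most

$$\sum_{l\ge2}\frac{e^2\,l!}{\phi}\sum_{i+j=l}\big(\Lambda(i,j)-\Lambda_0(i,j)\big)^2\le\frac{2e^2}{\phi}\sum_{l\ge2}\frac{(2\lambda)^{2l}}{l!}\le\frac{240\lambda^4}{\phi}=2400H\lambda^3 .$$

The Kullback–Leibler divergence is at most the $\chi^2$-divergence, and it adds over the $B$ independent names. It is thus at most $19200\,HT^3/B^2\le0.02/H^2$. Pinsker's inequality gives $\tau\le0.1/H+O(1/T)$.

By Eq. 8, the algorithm succeeds on the random MDP with probability at most $0.6+o(1)<2/3$. Since the general class contains the low-rank class, the bound holds for it too. ∎

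## Summary

We have shown that transpositions are useful to a Monte-Carlo planner long before they are frequent enough for node values to be reused. Counting them supports both backups and exploration. The resulting planner needs only a simulator, and its cost is polynomial in the horizon and the overlap coefficient, and sublinear in the number of outcomes of a single action. Among algorithms polynomial in the remaining parameters, the optimal exponent of $B$ is exactly $2/3$ for low-rank MDPs and exactly $1/2$ for flat ones. Our hard instances have at most $B$ nodes per depth, so the same exponents are optimal with respect to the number of states.

For the general class we have not closed the gap: the optimal exponent lies between $2/3$ and $3/4$. The polynomial factors in Theorem 1 are large, and $W$ can be exponential in the description size of a factored domain. We therefore make no claim about performance on planning benchmarks. Whether transposition counts can improve practical MCTS algorithms remains to be examined.

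## References

Agarwal, A.; Kakade, S.; Krishnamurthy, A.; and Sun, W. 2020. FLAMBE: Structural complexity and representation learning of low rank MDPs. In *NeurIPS*.

Aliakbarpour, M.; Kumar, R.; and Rubinfeld, R. 2019. Testing mixtures of discrete distributions. In *COLT*.

Awerbuch, B., and Kleinberg, R. 2008. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.* 74(1).

Azar, M. G.; Munos, R.; and Kappen, H. J. 2013. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning* 91(3).

Batu, T.; Fortnow, L.; Rubinfeld, R.; Smith, W. D.; and White, P. 2013. Testing closeness of discrete distributions. *J. ACM* 60(1).

Belomestny, D.; Schoenmakers, J.; and Zorina, V. 2025. Weighted mesh algorithms for general Markov decision processes: Convergence and tractability. *J. Complexity* 88:101932.

Cesa-Bianchi, N.; Shalev-Shwartz, S.; and Shamir, O. 2011. Online learning of noisy data. *IEEE Trans. Inf. Theory* 57(12).

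Chan, S.-O.; Diakonikolas, I.; Valiant, G.; and Valiant, P. 2014. Optimal algorithms for testing closeness of discrete distributions. In *SODA*.

Diakonikolas, I., and Kane, D. M. 2016. A new approach for testing properties of discrete distributions. In *FOCS*.

Feldman, Z., and Domshlak, C. 2014. On MABs and separation of concerns in Monte-Carlo planning for MDPs. In *ICAPS*.

Grill, J.-B.; Valko, M.; and Munos, R. 2016. Blazing the trails before beating the path: Sample-efficient Monte-Carlo planning. In *NIPS*.

Jonsson, A.; Kaufmann, E.; Ménard, P.; Darwiche Domingues, O.; Leurent, E.; and Valko, M. 2020. Planning in Markov decision processes with gap-dependent sample complexity. In *NeurIPS*.

Kearns, M. J.; Mansour, Y.; and Ng, A. Y. 2002. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* 49(2-3).

Krishnamurthy, A.; Agarwal, A.; and Langford, J. 2016. PAC reinforcement learning with rich observations. In *NIPS*.

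Leurent, E., and Maillard, O.-A. 2020. Monte-Carlo graph search: The value of merging similar states. In *ACML*.

Mhammedi, Z.; Foster, D. J.; and Rakhlin, A. 2024. The power of resets in online reinforcement learning. arXiv:2404.15417.

Munos, R., and Szepesvári, C. 2008. Finite-time bounds for fitted value iteration. *JMLR* 9.

Rust, J. 1997. Using randomization to break the curse of dimensionality. *Econometrica* 65(3).

Sam, T.; Chen, Y.; and Yu, C. L. 2023. Overcoming the long horizon barrier for sample-efficient reinforcement learning with latent low-rank structure. *Proc. ACM Meas. Anal. Comput. Syst.* 7(2).

Tran, T.; Mai, V. B.; Ta, H.; and Dam, T. 2026. Graph-based stochastic Power-UCT: Monte-Carlo graph search with power mean estimation. arXiv:2609.19956.

Valiant, G., and Valiant, P. 2011. The power of linear estimators. In *FOCS*.

Valiant, P. 2011. Testing symmetric properties of distributions. *SIAM J. Comput.* 40(6).

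*When does noise make optimal planning easier?* 2026. arXiv:2612.32437.

Xie, T., and Jiang, N. 2021. Batch value-function approximation with only realizability. In *ICML*.

Zinkevich, M. 2003. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*.
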